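\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{rem}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\one}{\mathbf 1}

\title{\bf The detection boundary for weak binding sites from a single planar trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A particle diffusing on a membrane may meet sites that attract it or push it. We determine how weak and how rare these sites can be before a single trajectory becomes indistinguishable from free diffusion. The particle is driven by planar Brownian noise and observed continuously during a time $T\to\infty$. The sites form an unobserved Poisson process of intensity $T^{-\beta}$, and each carries the same smooth, compactly supported drift. For $1/2<\beta<1$, and a drift whose squared $L^2$ norm is of order $1/\log T$, there is a sharp transition when this squared norm equals
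\[
\frac{4\pi\beta^2}{(1-\beta)\log T}.
\]
Below this value every test is asymptotically powerless. Above it, an explicit scan of local displacements and dwell times has power tending to one. The scan uses a bound on the size of the sites, but not their shape, strength or density. For $0\le\beta<1/2$ we obtain the exact asymptotic power envelope. For potential wells it is attained by a self-intersection statistic built from their shape. At these scales the maximal distance test of Briane, Kervrann and Vimond is rate optimal against dense sites with a nonzero mean drift, and has no power beyond its level in the other cases.
\end{abstract}

\section{Introduction}

Proteins in a cell membrane interact with scaffolds, receptors and motors that occupy a small part of the surface. Such interactions are commonly modelled by localized force fields: binding sites \cite{saxton}, or potential wells such as those reported for AMPA receptors \cite{hoze}. The sites are usually invisible, and their presence has to be inferred from the motion of a tagged molecule. The first question about a recorded trajectory is therefore whether it differs from free diffusion at all.

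\subsection{The problem}

Briane, Kervrann and Vimond \cite{bkv} model a planar trajectory by a stochastic differential equation with unknown drift. They test the Brownian hypothesis with the standardized maximal distance from the starting point. They prove consistency against four fixed parametric alternatives, all of which change the growth rate of this distance, and they point out that non-rejection does not establish free diffusion. This leaves a basic question. Which force fields can one trajectory reveal, and which test reveals them?

Methods that map forces from local displacements \cite{masson,hoze} do not come with an answer. The theory of inference from one Markov trajectory mostly concerns ergodic diffusions \cite{kut}, finite chains \cite{ddg,wk} or bounded domains \cite{guillaume}, where the path has time to explore the state space. Statistics for walks in random environment \cite{ae,comets} treats a fixed law of the environment. Here the path keeps discovering new territory, the alternative approaches the null hypothesis, and the path itself decides how often each site is sampled.

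For independent observations, detection boundaries for rare and weak signals were found by Ingster \cite{ingster} and Donoho and Jin \cite{dj}. Cai and Wu \cite{cw} express them in general through the tail of the likelihood ratio. These results do not apply to a trajectory, because the times spent at different sites are correlated at all spatial scales and depend on the unknown sites. We are not aware of an earlier sharp detection boundary in this setting.

\subsection{Our contribution}

We consider Poisson sites of intensity $T^{-\beta}$ and a path with Brownian noise, observed continuously on $[0,T]$.

Our main result, Theorem \ref{thm:main}, concerns sparse sites, $1/2<\beta<1$. Write the squared $L^2$ norm of the drift of one site as $2\pi\rho/\log T$, with $\rho$ fixed. Detection is impossible below, and possible above,
\begin{equation}\label{eq:boundary}
\rho^*(\beta)=\frac{2\beta^2}{1-\beta}.
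\end{equation}
One explicit test attains this boundary for all $\beta$ and all smooth shapes supported in the unit disc. It also works for a nonparametric class of deterministic drifts (Assumption \ref{as}). The detected sites have vanishing strength, and a typical visited site supplies only a bounded amount of information. Detection rests on the few sites at which the path spends a time of order $\log^2T$.

Theorem \ref{thm:dense} gives the exact asymptotic power envelope for dense sites, $0\le\beta<1/2$. Proposition \ref{prop:max} gives the behaviour of the maximal distance test in both regimes.

Several ideas in the proofs come from elsewhere. The heavily visited sites are the thick points of Dembo, Peres, Rosen and Zeitouni \cite{dprz}; see also \cite{jego}. We use their truncated second moment method, with finitely many scales as in \cite{kistler}. Here it is applied under the alternative, to the dwell time and the accumulated evidence jointly. The perturbation of a Green function by a small drift is classical \cite{cz}. So is the fact that a weak planar potential acts through its integral alone \cite{simon}.

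Section \ref{sec:model} describes the models. Sections \ref{sec:sparse} and \ref{sec:dense} treat sparse and dense sites, and Section \ref{sec:disc} discusses the scope of the results. All proofs are in the appendix.

\section{Diffusion models for a particle among weak sites}\label{sec:model}

We observe $(X_t)_{0\le t\le T}$, the solution in $\mathbb R^2$ of
\begin{equation}\label{eq:sde}
dX_t=\mu(X_t)\,dt+dB_t,\qquad X_0=0 .
\end{equation}
Here $B$ is a standard Brownian motion, and the drift $\mu$ is locally Lipschitz with at most linear growth. The law of the path is $P_\mu$. The null hypothesis $H_0$ is free diffusion, with law $P_0$. All limits are taken as $T\to\infty$. We write $B(x,r)$ for a disc and put $R_T=\sqrt T\log T$.

\begin{rem}
A continuous record determines the diffusion coefficient $\sigma$, so taking $\sigma=1$ is a choice of time unit. The unit of length is a known upper bound $a$ on the radius of a site. In physical units, $T$ is the duration multiplied by $\sigma^2/a^2$, and $\int|\mu|^2$ is to be read as $\sigma^{-4}\int|\mu|^2$.
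\end{rem}

\subsection{Random sites}

Fix a nonzero $C^\infty$ vector field $b$ supported in the unit disc, and write $b_x=b(\cdot-x)$. Let $\omega$ be a Poisson process of intensity $\varepsilon=T^{-\beta}$, independent of $B$. For a strength $\eta=\eta_T>0$, set
\begin{equation}\label{eq:poisson}
\mu_\omega=\eta\sum_{x\in\omega}b_x,\qquad \PP_T=\E_\omega P_{\mu_\omega}.
\end{equation}
Thus $\PP_T$ is the law of the path when the sites are not observed. A potential well has $b=-\nabla U$, so that $\bar b:=\int b=0$. When $\bar b\ne0$, the sites produce a net transport.

For sparse sites we parametrize the strength by a fixed $\rho\in(0,\infty)$:
\begin{equation}\label{eq:rho}
\eta^2\int|b|^2=\frac{2\pi\rho}{\log T}.
\end{equation}

\subsection{Arbitrary sites}

Our test does not need the sites to be random or identical. A \emph{window} is a square $W=y+[-2,2)^2$ with centre $y\in\mathbb Z^2$. Every unit disc lies in a window. For a scalar or vector function $F$, let $[F]_z$ be the supremum of $|F|$ on $z+[0,1)^2$, and define
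\[
\|F\|_*=\sum_{z\in\mathbb Z^2}[F]_z,\qquad
\kappa(F)=\sup_{z'\in\mathbb Z^2}\sum_{z\in\mathbb Z^2}\frac{[F]_z}{1+|z-z'|}.
\]

\begin{assumption}\label{as}
Let $D_T=B(0,\sqrt T)$. The deterministic drifts $\mu=\mu_T$ satisfy:
\begin{enumerate}
\item[(i)] on $D_T$, both $|\mu|$ and the Lipschitz constant of $\mu$ are $O((\log T)^{-1/2})$;
\item[(ii)] $\kappa(\mu\one_{D_T})\to0$;
\item[(iii)] every disc of radius $\ell=T^{\beta/2}\log T$ contained in $D_T$ contains a window $W$ such that $\int_W|\mu|^2\ge2\pi\rho/\log T$.
\end{enumerate}
\end{assumption}

Conditions (i) and (ii) say that the field is weak and sparse. Condition (iii) says that there are sites to be found.

\begin{lemma}\label{lem:poisson}
Let $1/2<\beta<1$ and assume \eqref{eq:rho}. With probability tending to one, $\mu_\omega$ satisfies Assumption \ref{as} with deterministic constants, and $\kappa(\mu_\omega\one_{B(0,R_T)})\le C(\log T)^{-1/2}$.
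\end{lemma}

\section{A test procedure for sparse sites}\label{sec:sparse}

\subsection{The test statistic}

Put $m=\lceil(\log T)^{1/4}\rceil$ and $a_T=(\log T)^{5/4}$. Divide each window into $m^2$ equal squares $Q$. For an integer $k$ and a real $t$ with $0\le k\le t\le T$, let
\[
A_Q=\int_k^t\one_Q(X_r)\,dr,\qquad J_Q=\int_k^t\one_Q(X_r)\,dX_r
\]
be the time spent in $Q$ and the displacement accumulated there. Stochastic integrals are It\^o integrals. With $A_W=\sum_{Q\subset W}A_Q$, define
\begin{equation}\label{eq:stat}
S(W,k,t)=\sum_{Q\subset W}\frac{|J_Q|^2}{2(A_Q+a_T)}+\frac{2\pi}{\log T}\,\frac{A_W}{16},
\qquad S_T=\sup_{W,k,t}S(W,k,t).
\end{equation}

The first term is a regularized log-likelihood ratio for a local drift map. The second term adjusts for multiplicity. Windows with a long dwell time are rare, so less evidence is required of them.

\subsection{Behaviour under the null hypothesis}

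The null law of $S_T$ has no unknown parameter. Let $q_T(1-\alpha)$ be its quantile of order $1-\alpha$, where $\alpha\in(0,1)$ is fixed. The \emph{scan test} rejects $H_0$ when $S_T>q_T(1-\alpha)$. Its level is at most $\alpha$ for every $T$.

\begin{prop}\label{prop:null}
For every $\delta>0$, $P_0(S_T>(1+\delta)\log T)\to0$. In particular $q_T(1-\alpha)\le(1+o(1))\log T$.
\end{prop}

\subsection{The detection boundary}

\begin{thm}\label{thm:main}
Fix $\beta\in(1/2,1)$ and $\rho\in(0,\infty)$. Let $\PP_T$ be given by \eqref{eq:poisson} and \eqref{eq:rho}, and $\rho^*$ by \eqref{eq:boundary}.
\begin{enumerate}
\item[(a)] If $\rho<\rho^*(\beta)$, then $\|\PP_T-P_0\|_{\rm TV}\to0$. Hence the power of every level $\alpha$ test is at most $\alpha+o(1)$.
\item[(b)] If $\rho>\rho^*(\beta)$, there is $c=c(\beta,\rho)>0$ such that
\[
P_{\mu_T}\big(S_T>(1+c)\log T\big)\to1
\]
for every family $(\mu_T)$ satisfying Assumption \ref{as}. The power of the scan test tends to one against every such family, and against $\PP_T$.
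\end{enumerate}
\end{thm}

By Lemma \ref{lem:poisson}, the prior in (a) is asymptotically carried by drifts satisfying Assumption \ref{as}. So no test is consistent against all families satisfying that assumption when $\rho<\rho^*(\beta)$, and the boundary is also a minimax boundary.

\begin{rem}
The following heuristic, which is not used in the proofs, explains the formula. By the Kallianpur--Robbins law \cite{kr}, the information collected at a visited site is approximately exponential with mean $\rho$. The likelihood ratio of the site then has a bounded $p$-th moment as long as $p(p-1)\rho/2<1$. At the critical $p$, the largest of about $T$ such ratios is about $T^{1/p}$. It outweighs the prior odds $T^{-\beta}$ when $p<1/\beta$, that is, when $\rho>\rho^*(\beta)$.
\end{rem}

\section{A test procedure for dense sites}\label{sec:dense}

\subsection{The power envelope}

When $\beta<1/2$, much weaker sites can be detected by pooling them. Put
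\[
M^x_t=\int_0^tb_x(X_r)\cdot dX_r,\qquad
V_T=\frac12\int_{\mathbb R^2}(M^x_T)^2\,dx-\frac T2\int|b|^2 .
\]
The statistic $V_T$ correlates the increments made at times when the path is close to itself. Its kernel is the matrix $\Gamma(y)=\int b(y+x)b(x)^\top dx$. We write $\|\Gamma\|^2$ for the integral of its squared Frobenius norm.

\begin{thm}\label{thm:dense}
Fix $\beta\in[0,1/2)$ and $v\in(0,\infty)$. Assume one of the following:
\begin{enumerate}
\item[(a)] $\bar b=0$ and $\varepsilon^2\eta^4\|\Gamma\|^2\,T\log T/(2\pi)\to v$;
\item[(b)] $\bar b\neq0$ and $\varepsilon^2\eta^2|\bar b|^2\,T\to v$.
\end{enumerate}
Then the largest power of a level $\alpha$ test against $\PP_T$ converges to $P(\mathcal N(\sqrt v,1)>z_{1-\alpha})$, where $z_{1-\alpha}$ is the standard normal quantile. This limit is attained by rejecting for large $V_T$ in case (a), and for large $\bar b\cdot X_T$ in case (b).
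\end{thm}

For wells at a fixed density, the critical depth is therefore of order $(T\log T)^{-1/4}$.

\subsection{Comparison with the maximal distance test}

Fix a lag $\Delta>0$ and let $n=\lfloor T/\Delta\rfloor$. The statistic of \cite{bkv}, with their first estimator of $\sigma$, is
\[
\mathcal D_T=\max_{i\le n}|X_{i\Delta}|\Big/\Big(\tfrac12\sum_{i=1}^n|X_{i\Delta}-X_{(i-1)\Delta}|^2\Big)^{1/2}.
\]
Under $H_0$ it converges in law to $\sup_{t\le1}|B_t|$.

\begin{prop}\label{prop:max}
Under $\PP_T$, $\mathcal D_T$ has this same limit law in the setting of Theorem \ref{thm:main}, for every $\rho$. The same holds in the setting of Theorem \ref{thm:dense}(a), for every $v$. In the setting of Theorem \ref{thm:dense}(b), it converges in law to $\sup_{t\le1}\big|B_t+t\sqrt v\,\bar b/|\bar b|\big|$.
\end{prop}

In the last case the limiting power tends to one as $v\to\infty$, so the maximal distance test is rate optimal. In the other cases its power tends to its level.

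\section{Discussion}\label{sec:disc}

The maximal distance is well suited to net transport by dense sites. Weak trapping appears first in what the particle does when it returns to a place already visited, and the statistics $S_T$ and $V_T$ extract this information. For sparse sites the boundary depends on the drift of a site only through its $L^2$ norm. For a well, this is the Dirichlet energy of the potential.

The bounds on power hold for any sampling scheme, since a sampled path is a function of the continuous one. We prove that they are attained only for continuous observation. We do not treat the borderline cases $\beta=1/2$ and $\rho=\rho^*(\beta)$, nor fractional noise. Finally, the sparse theory is asymptotic in $\log T$, and we make no claim about its accuracy for short trajectories.

\appendix
\section{Proofs}

Constants may depend on parameters that are held fixed, but not on $T$. All estimates are uniform in the starting point and in the positions of the sets involved. We use It\^o's formula for functions in $W^{2,p}_{\rm loc}$, $p>2$, which is valid for \eqref{eq:sde} \cite[Section 2.10]{krylov}. In differential operators, $\Delta$ is the Laplacian.

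\subsection{Two potential-theoretic lemmas}

Let $D$ be a disc of radius $R\to\infty$, let $L=\log R$, and let $\zeta$ be the exit time of $X$ from $D$. The process may start anywhere in $D$. For a bounded function $q$ supported in $D$, put
\[
g_q(x)=\frac1L\int\log\frac R{|x-z|}\,q(z)\,dz .
\]
Then $g_q\in W^{2,p}_{\rm loc}$ for all $p<\infty$, and $\frac12\Delta g_q=-\frac\pi Lq$. Moreover $|g_q|\le C\|q\|_*$ on $\overline D$.

\begin{lemma}\label{lem:green}
Let $F$ be a vector field with $\kappa(F\one_D)\to0$. For large $R$ there is a linear map $q\mapsto Gq\in W^{2,p}_{\rm loc}$ such that
\[
\big(\tfrac12\Delta+F\cdot\nabla\big)Gq=-\tfrac\pi Lq\ \text{ in }D,\qquad
\sup_{\overline D}|Gq-g_q|\le C\kappa(F\one_D)\|q\|_* .
\]
Consequently, if $\kappa(\mu\one_D)\to0$ and $q\ge0$, then under $P_\mu$
\begin{equation}\label{eq:occ}
\E\int_0^\zeta q(X_t)\,dt\le CL\|q\|_* .
\end{equation}
\end{lemma}

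\begin{proof}
Let $\mathcal Aq=\frac L\pi\one_DF\cdot\nabla g_q$. For $x\in z'+[0,1)^2$,
\[
L|\nabla g_q(x)|\le C\sum_z\frac{[q]_z}{1+|z-z'|}.
\]
Hence $\|\mathcal Aq\|_*\le C\kappa(F\one_D)\|q\|_*$. The series $\tilde q=\sum_{j\ge0}\mathcal A^jq$ converges, and $Gq=g_{\tilde q}$ has the stated properties. For \eqref{eq:occ}, take $F=\mu$ and apply It\^o's formula to $Gq(X_t)$.
\end{proof}

A \emph{cell} with centre $y$ and radius $r$ is either a window centred at $y$, with $r=1$, or a ring $\{r\le|x-y|\le2r\}$ with $r\ge1$. To a cell contained in $D$ we attach its uniform probability density $\psi$ and its \emph{profile}
\[
\gamma(x)=1-\frac{\log\max(r,|x-y|)}L .
\]
By scaling and the local integrability of the logarithm,
\begin{equation}\label{eq:profile}
|q|\le C\psi\quad\Longrightarrow\quad \|q\|_*=O(1)\ \text{ and }\ g_q=\Big(\int q\Big)\gamma+O(1/L).
\end{equation}

\begin{lemma}\label{lem:tilt}
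Let $\mu$ and $H$ be vector fields with $\kappa(\mu\one_D)+\kappa(H)\to0$. Take at most three cells in $D$, with densities $\psi_i$ and profiles $\gamma_i$, and functions $q_i$ with $|q_i|\le C\psi_i$. Under $P_\mu$, put
\[
\mathcal Z_t=\exp\Big(\int_0^tH(X)\cdot dB-\frac12\int_0^t|H(X)|^2dr+\frac\pi L\sum_i\int_0^tq_i(X)\,dr\Big).
\]
Let $u=e_0+\sum_ie_i\gamma_i$ have bounded coefficients. Suppose that $u=u_i+o(1)$ on the $i$-th cell, for numbers $u_i\in[1/C,C]$. Let $c>0$ be fixed.
\begin{enumerate}
\item[(a)] If $u\ge c$ on $D$ and $\int q_i\le e_i/u_i-c$ for all $i$, then for large $R$ and all stopping times $\tau\le\tau'\le\zeta$,
\[
\E[\mathcal Z_{\tau'}\mid\mathcal F_\tau]\le C'\mathcal Z_\tau .
\]
\item[(b)] If $\int q_i\ge e_i/u_i+c$ for all $i$, then for large $R$ there is a function $\tilde u=u+o(1)$ on $\overline D$ such that $\mathcal Z_t\tilde u(X_t)$ is a local submartingale up to time $\zeta$.
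\end{enumerate}
\end{lemma}

\begin{proof}
Let $d_i=e_i/u_i-\int q_i$. Apply Lemma \ref{lem:green} with $F=\mu+H$ and set
\[
\tilde u=e_0+\sum_iu_i\,G(q_i+d_i\psi_i).
\]
By \eqref{eq:profile}, $\tilde u=u+o(1)$ on $\overline D$. The drift of $\mathcal Z_t\tilde u(X_t)$ is $\mathcal Z_t$ times the value at $X_t$ of
\[
\Big(\tfrac12\Delta+F\cdot\nabla+\frac\pi L\sum_iq_i\Big)\tilde u
=\frac\pi L\sum_i\big[(\tilde u-u_i)q_i-u_id_i\psi_i\big].
\]
The $i$-th bracket equals $(o(1)-u_id_i)\psi_i$. In case (b) it is nonnegative. In case (a) it is nonpositive, so $\mathcal Z\tilde u(X)$ is a positive supermartingale. Since $\tilde u$ then lies between two positive constants, optional stopping proves (a).
\end{proof}

Taking $u=e_0+\gamma$ with a small $e_0>0$ gives a special case that we use twice:
\begin{equation}\label{eq:sub}
\text{for one window with }\limsup\textstyle\int q<1,\qquad \E\mathcal Z_\tau\le C\ \text{ for all }\tau\le\zeta .
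\end{equation}

\subsection{Proof of Lemma \ref{lem:poisson}}

Fix $0<c<\beta-1/2$ and consider the points of $\omega$ in $B(0,R_T+1)$. The expected number of pairs at distance at most $T^c$ is $O(\varepsilon^2R_T^2T^{2c})=o(1)$. So with probability tending to one there is no such pair, and (i) follows.

For $z\in\mathbb Z^2$, let $\Sigma_z$ be the sum of $1/|x-z|$ over the points with $|x-z|\ge T^c/2$. At most one point is left out of this sum. The exponential formula for Poisson processes gives
\[
\E\exp(T^c\Sigma_z/2)\le\exp(CT^c\varepsilon R_T)=O(1).
\]
By a union bound, with probability tending to one $\Sigma_z\le1$ for all $|z|\le2R_T$. A more distant $z$ can be projected on $B(0,R_T+1)$, which decreases all its distances to the points. Hence $\kappa(\mu_\omega\one_{B(0,R_T)})\le C\eta$, which gives (ii).

A disc of radius $\ell/2$ is empty with probability $\exp(-\frac\pi4\log^2T)$. A union bound over centres in $\mathbb Z^2\cap D_T$ gives (iii). \qed

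\subsection{Proof of Proposition \ref{prop:null}}

Put $w=\pi/(8\log T)$. A \emph{step field} on $W$ is a vector field $f$ that equals a constant $f_Q$ on each $Q\subset W$ and vanishes outside $W$. Define
\[
Y^f=\int_k^tf(X)\cdot dX-\frac12\int_k^t|f(X)|^2dr+wA_W .
\]
Completing the square gives
\begin{equation}\label{eq:var}
S(W,k,t)=\max_f\Big(Y^f-\frac{a_T}2\sum_Q|f_Q|^2\Big),
\end{equation}
with maximizer $f_Q=J_Q/(A_Q+a_T)$.

Let $0<\delta\le1$ and $h=(1+\delta)\log T$. At the first time $t$ at which $S(W,k,t)=h$, we have $A_W\le C\log^2T$, and the maximizer satisfies $|f_Q|^2\le2h/a_T=o(1)$. Round its coordinates to multiples of $1/\log T$. This lowers the expression in \eqref{eq:var} by at most $(A_W+m^2a_T)/\log^2T=O(1)$. Thus $Y^f\ge h-C$ for some $f$ in a deterministic set of step fields. These fields have supremum norm $o(1)$, and their number is $\exp(O(m^2\log\log T))=T^{o(1)}$.

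Take $D=B(0,2R_T)$. We may restrict to the event that the path stays in $B(0,R_T)$, whose probability tends to one. For $s=1-\delta/4$, we have $e^{sY^f}\le\mathcal Z$, where $\mathcal Z$ is started at time $k$ with $H=sf$ and $q=\frac L\pi sw\one_W$. Here $\int q\to s<1$. By \eqref{eq:sub} and a union bound over $f$, the following holds. Given the past up to the first visit to $\overline W$ after time $k$, the probability that $S(W,k,\cdot)$ reaches $h$ before $\zeta$ is at most $T^{o(1)}e^{-sh}$.

It suffices to consider pairs $(W,k)$ for which $\overline W$ is visited during $[k,k+1]$, since otherwise $k$ can be increased without changing the statistic. The expected number of these pairs is $O(T)$. The total probability is at most $T^{1-s(1+\delta)+o(1)}\to0$. \qed

\subsection{Proof of Theorem \ref{thm:main}(a)}

At $p=1/\beta$ we have $p(p-1)\rho/2=\rho/\rho^*(\beta)<1$. Fix $p\in(1/\beta,2)$ with $p(p-1)\rho/2<1$. Then $\varepsilon^pR_T^2\to0$.

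Let $\tau$ be the minimum of $T$ and the exit time from $B(0,R_T)$. Let $D^+$ be the union of the squares $z+[0,1)^2$ that meet $B(0,R_T+1)$. Only the sites in $D^+$ act before $\tau$. We work under $P_0$ and put
\[
\Lambda^x_t=\exp\Big(\eta M^x_t-\frac{\eta^2}2\int_0^t|b_x(X)|^2dr\Big),\qquad
m_z(t)=\int_{z+[0,1)^2}\Lambda^x_{t\wedge\tau}\,dx .
\]
The process $(\Lambda^x)^p$ has the form $\mathcal Z$ in $D=B(0,2R_T)$, with
\[
H=p\eta b_x,\qquad q=\frac L\pi\,\frac{p(p-1)}2\,\eta^2|b_x|^2 .
\]
Since $\int q\to p(p-1)\rho/2<1$, \eqref{eq:sub} gives $\E(\Lambda^x_\tau)^p\le C$ for $x\in D^+$. Write $m_z=m_z(T)$. Jensen's inequality gives $\E m_z^p\le C$.

Let $Z$ be the density of $\PP_T$ with respect to $P_0$ on $\mathcal F_\tau$. If the sites in $D^+$ are more than $2$ apart, their Girsanov density is $\prod_{x\in\omega\cap D^+}\Lambda^x_\tau$. For a fixed path, weighting the Poisson law by this product gives the Poisson law of intensity $\varepsilon\Lambda^x_\tau$, multiplied by $\exp(\varepsilon\sum_z(m_z-1))$. Under that law, the expected number of pairs at distance at most $2$ is at most $C\varepsilon^2\sum_zm_z^2$. Therefore
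\begin{equation}\label{eq:Z}
Z\ge\exp\Big(\varepsilon\sum_z(m_z-1)\Big)\Big(1-C\varepsilon^2\sum_zm_z^2\Big),
\end{equation}
where the sums run over the $O(R_T^2)$ squares of $D^+$.

Since $p<2$,
\[
\E\Big(\varepsilon^2\sum_zm_z^2\Big)^{p/2}\le\varepsilon^p\sum_z\E m_z^p\to0 .
\]
Next, $m_z(\cdot)$ is a continuous martingale starting at $1$. Its bracket grows only when $X$ is within distance $1$ of its square. So these martingales are orthogonal when $z$ ranges over one residue class modulo $4\mathbb Z^2$. For such a class, the Burkholder--Davis--Gundy and Doob inequalities give
\[
\E\Big|\sum_z(m_z-1)\Big|^p\le C\,\E\Big(\sum_z\langle m_z\rangle_T\Big)^{p/2}
\le C\sum_z\E\langle m_z\rangle_T^{p/2}\le CR_T^2 .
\]
Both factors in \eqref{eq:Z} thus tend to $1$ in probability. As $\E Z=1$, we obtain $\E|Z-1|=2\E(1-Z)_+\to0$. Finally $P_0(\tau<T)\to0$, hence also $\PP_T(\tau<T)\to0$. \qed

\subsection{Proof of Theorem \ref{thm:main}(b)}

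We show that the path finds a suitable window with probability at least $T^{-\delta/4}$ before it leaves a disc of radius $T^{1/2-\delta}$. We then repeat the attempt.

\paragraph{Step 1: parameters.}
Fix $\rho'\in(\rho^*(\beta),\rho)$ and put $\theta=\sqrt{\rho'}/\beta$. For $0\le\delta<1/2$ define
\[
\Phi(s)=(1-2\delta)\Big[\frac{s(s-1)}2\theta^2+s\theta\sqrt{\rho'}+s\Big].
\]
This function is convex and vanishes at $0$. The equation $\Phi(s)=1$ has a unique positive root $s_0$, and $\Phi'(s_0)\ge1/s_0$. When $\delta=0$,
\[
\Phi(1-\beta)=(1-\beta)\Big(1+\frac{\rho'}{2\beta}\Big)>1,
\]
because $\rho'>\rho^*(\beta)$. We can therefore fix $\delta>0$ such that
\begin{equation}\label{eq:margin}
(1+\delta)s_0<1-\beta-3\delta .
\end{equation}
Set $R=T^{1/2-\delta}$ and $h=(1+\delta)\log T$, so that $2L=(1-2\delta)\log T$. By \eqref{eq:margin},
\begin{equation}\label{eq:gap}
h/\Phi'(s_0)\le s_0h\le2L-\beta\log T .
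\end{equation}
Let $K>1/\delta$ be a large fixed integer, to be chosen in Step 5. Whenever we prescribe a value of $\Phi(s)$ near $1$, we mean the solution $s$ near $s_0$.

\paragraph{Step 2: the selected windows.}
Start the process at a point $x_0$ with $|x_0|\le\sqrt T/2$, and let $D=B(x_0,R)$. Apply Assumption \ref{as}(iii) around the points of a grid of mesh $4\ell$. This gives a set $\mathcal Y$ of window centres in $B(x_0,R^{1-1/K}/8)$, at mutual distances at least $\ell$, with
\[
|\mathcal Y|\asymp R^{2-2/K}/\ell^2,\qquad \int_{W_y}|\mu|^2\ge\frac{2\pi\rho}{\log T}\quad(y\in\mathcal Y).
\]
Let $\mu_y$ be the $L^2$ projection of $\mu$ on the step fields of $W_y$. Since $m\to\infty$, Assumption \ref{as}(i) gives $\|\mu_y\|_2^2\ge2\pi\rho'/\log T$ for large $T$. Put
\[
f_y=\theta\sqrt{\frac{2\pi}{\log T}}\;\frac{\mu_y}{\|\mu_y\|_2},
\]
and define $w_y$ by
\[
\int f_y\cdot\mu+16w_y=\frac{2\pi}{\log T}\big(\theta\sqrt{\rho'}+1\big).
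\]
Then $w_y\le w$, $|w_y|=O(1/L)$ and $\sup|f_y|=O(L^{-1/2})$. Let
\[
Y^y_t=\int_0^tf_y(X)\cdot dX+\int_0^t\big(w_y\one_{W_y}-\tfrac12|f_y|^2\big)(X)\,dr,
\qquad\tau_y=\inf\{t:Y^y_t=h\}.
\]
By \eqref{eq:var},
\begin{equation}\label{eq:SY}
S(W_y,0,t)\ge Y^y_t-O\big((\log T)^{3/4}\big).
\end{equation}
For fixed $s$, the process $e^{sY^y}$ has the form $\mathcal Z$ of Lemma \ref{lem:tilt}, with $H=sf_y$ and
\[
q=\frac L\pi\Big[\frac{s(s-1)}2|f_y|^2+sf_y\cdot\mu+sw_y\one_{W_y}\Big].
\]
This $q$ is bounded, is supported in $W_y$, and satisfies $\int q=\Phi(s)$. We write $\gamma_y$ for the profile of $W_y$.

\paragraph{Step 3: one window.}
Fix a small $a\in(0,1/K)$. Apply Lemma \ref{lem:tilt}(b) with $u=\gamma_y-a$ and $\Phi(s)=(1-a)^{-1}+a$. For large $T$, $\tilde u$ is negative on $\partial D$, and $\tilde u(x_0)\ge1/K-a-o(1)$. The local submartingale $e^{sY^y}\tilde u(X)$ is bounded up to the finite time $\tau_y\wedge\zeta$. Optional stopping gives $\tilde u(x_0)\le Ce^{sh}P(\tau_y<\zeta)$. Since $s\to s_0$ as $a\to0$,
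\begin{equation}\label{eq:first}
P(\tau_y<\zeta)\ge e^{-s_0h}\,T^{-o(1)} .
\end{equation}

\paragraph{Step 4: truncation.}
For $g\in\{1/K,\dots,(K-1)/K\}$, consider the ring with centre $y$ and radius $R^{1-g}$. Denote its density by $\psi_{y,g}$ and its profile by $\gamma_{y,g}$. Put
\[
\lambda^{y,g}_t=\frac\pi L\int_0^t\psi_{y,g}(X)\,dr,\qquad
E_y=\big\{\tau_y<\zeta,\ \lambda^{y,g}_{\tau_y}\le2g^2L\ \text{for all }g\big\}.
\]
Fix $g$, and for small $a>0$ take $u=a^2+\gamma_y+a\gamma_{y,g}$. Then $u\ge a^2-o(1)$ on $D$. Its values on the window and on the ring are, up to $o(1)$,
\[
u_1=a^2+1+ag,\qquad u_2=a^2+g+ag .
\]
Choose $s$ and $\nu$ by $\Phi(s)=1/u_1-a^2$ and $\nu=a/u_2-a^2$. Thus
\[
s=s_0-\frac{ag}{\Phi'(s_0)}+O(a^2),\qquad \nu=\frac ag+O(a^2)>0 .
\]
Lemma \ref{lem:tilt}(a) applies to $\exp(sY^y+\nu\lambda^{y,g})$. It gives
\[
P\big(\tau_y<\zeta,\ \lambda^{y,g}_{\tau_y}>2g^2L\big)\le C\exp(-sh-2\nu g^2L).
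\]
The exponent satisfies
\[
sh+2\nu g^2L=s_0h+ag\Big(2L-\frac h{\Phi'(s_0)}\Big)+O(a^2L).
\]
By \eqref{eq:gap}, for a small fixed $a$ this exceeds $s_0h$ by a positive multiple of $\log T$. There are finitely many values of $g$. Together with \eqref{eq:first}, this yields
\begin{equation}\label{eq:Ey}
P(E_y)\ge e^{-s_0h}\,T^{-o(1)} .
\end{equation}
Let $N=\sum_{y\in\mathcal Y}\one_{E_y}$. By \eqref{eq:margin}, $\E N\ge T^{\delta-1/K-o(1)}\to\infty$.

\paragraph{Step 5: two windows.}
Let $y\ne y'$ in $\mathcal Y$. Let $g$ be the largest value in our list such that $|y-y'|\le R^{1-g}/2$. Put $g'=1-\log|y-y'|/L$, so that $g\le g'\le g+1/K+o(1)$. We use the two windows and the ring of radius $R^{1-g}$ around $y$, with
\[
u=\frac1K+\gamma_y+\gamma_{y'}-\gamma_{y,g} .
\]
Since $\gamma_y\ge\gamma_{y,g}$, we have $u\ge1/K-o(1)$ on $D$. The values of $u$ on the two windows and on the ring are, up to $o(1)$,
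\[
u_1=u_2=1+\frac1K+g'-g\le1+\frac2K+o(1),\qquad u_3=g+\frac1K .
\]
Choose $s_1$ by $\Phi(s_1)=1-3/K$. Then $\Phi(s_1)<1/u_1$ and $-1/g<-1/u_3$, with fixed margins. So Lemma \ref{lem:tilt}(a) applies to both
\[
\mathcal Z^{(1)}=\exp\big(s_1Y^y+s_1Y^{y'}-\lambda^{y,g}/g\big)
\quad\text{and}\quad
\mathcal Z^{(2)}=\exp\big(s_1Y^y-\lambda^{y,g}/g\big).
\]
For the second process, take $q_2=0$. Conditioning at time $\tau_{y'}$ gives
\[
\E\Big[\mathcal Z^{(1)}_{\tau_{y'}}\,\mathcal Z^{(2)}_{\tau_y}\big/\mathcal Z^{(2)}_{\tau_{y'}}\,;\ \tau_{y'}\le\tau_y<\zeta\Big]\le C .
\]
The variable under the expectation equals $\exp(2s_1h-\lambda^{y,g}_{\tau_y}/g)$. On $E_y$ this is at least $e^{2s_1h}R^{-2g}$. The case $\tau_y\le\tau_{y'}$ is symmetric, so
\[
P(E_y\cap E_{y'})\le Ce^{-2s_1h}R^{2g}.
\]
For given $y$ and $g$ there are at most $CR^{2-2g}/\ell^2\le C|\mathcal Y|R^{2/K-2g}$ choices of $y'$. Hence
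\[
\E N^2\le\E N+C|\mathcal Y|^2R^{2/K}e^{-2s_1h}.
\]
We have $s_0-s_1=O(1/K)$ as $K\to\infty$. By \eqref{eq:Ey} and the Cauchy--Schwarz inequality, we can fix $K$ so large that, for large $T$ and uniformly in $x_0$,
\begin{equation}\label{eq:attempt}
P(N\ge1)\ge\frac{(\E N)^2}{\E N^2}\ge T^{-\delta/4}.
\end{equation}

\paragraph{Step 6: repetition.}
Replace $\mu$ by $\mu\one_{D_T}$. This does not change the law of the path before it leaves $D_T$. Make $\lceil T^{\delta/2}\rceil$ successive attempts, the first at time $0$. An attempt ends when the path is at distance $R$ from the point where it began. The next one begins at the following integer time.

The drift is bounded, so with probability tending to one the path moves by less than $R$ during each waiting period. All attempts then take place within distance $O(RT^{\delta/2})=o(\sqrt T)$ of the origin. By \eqref{eq:occ} with $q=\one_D$, their expected total duration is $O(T^{\delta/2}LR^2)=o(T)$. By \eqref{eq:attempt} and the strong Markov property, they all fail with probability at most
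\[
(1-T^{-\delta/4})^{T^{\delta/2}}+o(1)=o(1).
\]
By \eqref{eq:SY}, a success before time $T$ gives $S_T>(1+\delta/2)\log T$ for large $T$. This proves the first assertion with $c=\delta/2$.

The assertion on the power follows from Proposition \ref{prop:null}. Our estimates depend on $\mu$ only through the bounds in Assumption \ref{as}. Lemma \ref{lem:poisson} therefore gives the same conclusion under $\PP_T$. \qed

\subsection{Proof of Theorem \ref{thm:dense}}

We work under $P_0$. Put $\xi_t=\int b_x(X_t)M^x_t\,dx$. It\^o's formula and the stochastic Fubini theorem give $V_T=\int_0^T\xi_t\cdot dX_t$.

We use Kac's moment bound in the following form. If $\varphi\ge0$ is bounded and integrable, then $\sup_x\E_x\int_0^T\varphi(X_t)\,dt\le C\log T$, and hence
\begin{equation}\label{eq:kac}
\sup_x\E_x\Big(\int_0^T\varphi(X_t)\,dt\Big)^j\le j!\,(C\log T)^j,\qquad j\ge1 .
\end{equation}

\begin{lemma}\label{lem:lln}
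In $P_0$-probability,
\[
\frac1{T\log T}\int_0^T|\xi_t|^2dt\to\frac{\|\Gamma\|^2}{2\pi},\qquad
\frac1{T\sqrt{\log T}}\sup_{t\le T}\Big|\int_0^t\xi_r\,dr\Big|\to0 .
\]
\end{lemma}

\begin{proof}
Fix $t$ and let $B'_r=X_t-X_{t-r}$, which is a Brownian motion. The Riemann sums for $M^x_t$ converge in $L^2(dx\otimes P_0)$. So $\xi_t$ is the limit of the sums $\sum_i\Gamma(X_t-X_{r_i})(X_{r_{i+1}}-X_{r_i})$. For $B'$ these are right-endpoint sums. Hence
\[
\xi_t=\int_0^t\Gamma(B'_r)\,dB'_r+\int_0^t\operatorname{div}\Gamma(B'_r)\,dr,
\]
where the divergence is taken row by row.

Let $\phi$ be the solution of $\Delta\phi=\operatorname{div}\Gamma$ that vanishes at infinity. It is smooth and bounded, with bounded gradient. Row by row, $\nabla\phi$ is the orthogonal projection of $\Gamma$ on gradients in $L^2$. Thus $\tilde\Gamma=\Gamma-2\nabla\phi$ is bounded and $\|\tilde\Gamma\|=\|\Gamma\|$. It\^o's formula for $\phi(B')$ gives
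\[
\xi_t=\int_0^t\tilde\Gamma(B'_r)\,dB'_r+O(1).
\]

Let $t_0=T/\log T$. For $t\ge t_0$, let $\xi'_t$ be the last integral taken over $[0,t_0]$ only. It is centred and depends only on the increments of $X$ in $[t-t_0,t]$. We have $2\pi r\,\E|\tilde\Gamma(B'_r)|^2\to\|\Gamma\|^2$ as $r\to\infty$. Together with \eqref{eq:kac}, this gives
\[
\E|\xi'_t|^2\sim\frac{\|\Gamma\|^2\log T}{2\pi},\qquad
\E|\xi_t-\xi'_t|^2=O(\log\log T),\qquad
\E|\xi'_t|^4=O(\log^2T).
\]
Also $\E\int_0^{t_0}|\xi_t|^2dt=O(T)$. Values of $\xi'$ at times more than $t_0$ apart are independent. The variance of $\int_{t_0}^T|\xi'_t|^2dt$ is therefore $O(Tt_0\log^2T)$, and the first limit follows.

In the same way, $\E|\int_{t_0}^t\xi'_r\,dr|^2=O(Tt_0\log T)=O(T^2)$. This gives the second limit for each fixed value of $t/T$. Uniformity follows from the first limit and the bound $|\int_t^{t'}\xi|^2\le|t'-t|\int_0^T|\xi|^2$.
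\end{proof}

In both cases of the theorem, $\eta$ decays like a positive power of $1/T$, up to logarithms. Fix $c>0$ such that $\eta T^{2c}\to0$. Let $D^+$ and $\Lambda^x$ be as in the proof of Theorem \ref{thm:main}(a). Let $\mathcal G$ be the event that the path stays in $B(0,R_T)$ and that, for all $x\in D^+$,
\[
\sup_{t\le T}|M^x_t|\le T^c,\qquad \int_0^T\one_{B(x,1)}(X_t)\,dt\le T^c .
\]
Then $P_0(\mathcal G)\to1$. Indeed, by \eqref{eq:kac} and the Burkholder--Davis--Gundy inequality, each moment of $\sup_t|M^x_t|$ is bounded by a power of $\log T$. The same holds for the derivatives in $x$ up to order two. The Sobolev inequality transfers these bounds to the supremum over a unit square. A union bound with a high enough moment concludes. The occupation times are handled by \eqref{eq:kac}, using discs of radius $2$ centred on $\mathbb Z^2$.

Keep only the sites in $D^+$, and condition on each unit square containing at most $k_T=\lceil\log^2T\rceil$ of them. The conditioning event has probability $1-o(1)$. Let $\tilde\PP_T$ be the resulting law of the path. Let $Z_t$ be its density process, and $Z^\omega_t$ the density process of $P_{\mu_\omega}$. Then
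\[
Z_t=\exp\Big(\int_0^t\hat\mu_r\cdot dX_r-\frac12\int_0^t|\hat\mu_r|^2dr\Big),
\qquad\hat\mu_t=\eta\int b_x(X_t)\,\pi_t(x)\,dx,
\]
where $\pi_t$ is the intensity of $\omega$ given the path up to time $t$. By Mecke's formula, $\pi_t(x)/\varepsilon$ is the posterior expectation of
\[
\frac{Z_t^{\omega\cup\{x\}}}{Z_t^\omega}\;\one\{\text{the square of $x$ contains fewer than $k_T$ sites}\}.
\]
On $\mathcal G$, uniformly in $t$, $x$ and the admissible $\omega$,
\[
\frac{Z_t^{\omega\cup\{x\}}}{Z_t^\omega}
=\Lambda^x_t\exp\Big(-\eta\int_0^t(b_x\cdot\mu_\omega)(X)\,dr\Big)
=1+\eta M^x_t+O(\eta^2T^{2c}).
\]
In particular this ratio is at most $2$. Let $p_j$ be the posterior probability that a given square contains $j$ sites. Mecke's formula gives $jp_j\le2\varepsilon p_{j-1}$. Thus $p_{k_T}\le2^{k_T}/k_T!$, which is smaller than any power of $1/T$. Consequently, on $\mathcal G$,
\begin{equation}\label{eq:filter}
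\hat\mu_t=\varepsilon\eta\,\bar b+\varepsilon\eta^2\xi_t+O(\varepsilon\eta^3T^{2c}),\qquad|\xi_t|\le CT^c .
\end{equation}

Put $\mu^\circ_t=\varepsilon\eta^2\xi_t$ in case (a), and $\mu^\circ_t=\varepsilon\eta\bar b$ in case (b). By \eqref{eq:filter} and Lemma \ref{lem:lln}, in probability,
\begin{equation}\label{eq:approx}
\int_0^T|\hat\mu_t-\mu^\circ_t|^2dt\to0,\qquad\int_0^T|\mu^\circ_t|^2dt\to v .
\end{equation}
The central limit theorem for continuous martingales now gives
\[
\log Z_T=\int_0^T\mu^\circ_t\cdot dX_t-\frac v2+o_P(1)\ \Longrightarrow\ \mathcal N(-v/2,v).
\]
The stochastic integral equals $\varepsilon\eta^2V_T$ in case (a), and $\varepsilon\eta\,\bar b\cdot X_T$ in case (b).

By Le Cam's first lemma, $\tilde\PP_T$ is contiguous to $P_0$. So the path stays in $B(0,R_T)$ with $\tilde\PP_T$-probability tending to one, and therefore $\|\tilde\PP_T-\PP_T\|_{\rm TV}\to0$. Le Cam's third lemma and the Neyman--Pearson lemma complete the proof. \qed

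\subsection{Proof of Proposition \ref{prop:max}}

Consider first sparse sites, and take $D=B(0,R_T)$. With probability tending to one, $\omega$ satisfies the conclusion of Lemma \ref{lem:poisson} and $\|\mu_\omega\one_D\|_*\le C\varepsilon R_T^2$. For such $\omega$, \eqref{eq:occ} gives
\[
\E\int_0^\zeta|\mu_\omega(X_t)|\,dt\le T^{1-\beta+o(1)}=o(\sqrt T).
\]
So the total variation of $X-B$ on $[0,T\wedge\zeta]$ is $o_P(\sqrt T)$. In particular $\zeta>T$ with probability tending to one. Replacing $X$ by $B$ changes the numerator and the denominator of $\mathcal D_T$ by $o_P(\sqrt T)$, which proves the claim.

For dense sites we may work under $\tilde\PP_T$. By Girsanov's theorem, $X_t-\int_0^t\hat\mu_r\,dr$ is then a Brownian motion. By contiguity, the denominator of $\mathcal D_T$ is $(1+o_P(1))\sqrt T$, and \eqref{eq:approx} and Lemma \ref{lem:lln} still hold. They show that $T^{-1/2}\int_0^{tT}\hat\mu_r\,dr$ converges in probability, uniformly in $t\in[0,1]$. The limit is $0$ in case (a) and $t\sqrt v\,\bar b/|\bar b|$ in case (b). Brownian scaling gives the stated limit laws. \qed

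\end{document}
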